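# Over-parametrised Deep Bayesian Classifiers of Sublinear Width Overfit Benignly

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks are reputed to resist overfitting even when they have far more weights than there are examples. We prove this for fully connected ReLU networks with the usual Gaussian prior and the likelihood $e^{-\sigma\cdot\text{errors}}$. The depth is fixed and at least 13, and the width $W$ and sample size $n$ satisfy $W^2\log W\gg n$ and $W\ll n$. The target and the label noise are arbitrary. The inputs must be bounded and have a density along one direction.

For every finite $\sigma>0$ the posterior vote converges to an explicit limit, and its error converges to the optimum. This holds even on problems where individual posterior samples do not approach the optimum. The training margins converge to the formula that Cristianini, Shawe-Taylor and Sykacek derived for an idealised prior. When $\sigma=\infty$, so that every network in the posterior interpolates the noise, the vote is still asymptotically optimal at all but a vanishing fraction of sample sizes, provided the density is bounded. Finally, for every finite $\sigma>0$ there is a problem on which the vote is consistent for these networks and for small ones, but inconsistent at an intermediate width.

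## 1 Introduction

A Bayesian classifier predicts by a vote of all its hypotheses, weighted by their posterior probability. Since the work of Neal [19] it has been widely held that such a vote makes it unnecessary to limit the size of a neural network.

Cristianini, Shawe-Taylor and Sykacek [6] set out to explain this. They weighted each hypothesis by $e^{-\sigma\cdot\text{errors}}$ and computed the margin of the vote. They assumed that the prior realises every dichotomy of the sample, and that a dichotomy with $j$ errors has probability proportional to $\rho^j$. For this *benign prior* every training margin equals
$$1-\frac{2\rho e^{-\sigma}}{1+\rho e^{-\sigma}}.\tag{1}$$
Their analysis leaves open whether the prior of an actual network behaves in this way, what determines $\rho$, and whether the vote of an over-sized network learns from noisy data.

Three lines of later work bear on these questions. The first proves that neural network posteriors concentrate at the truth, under suitable assumptions on the noise model; see for example [16, 20]. Such concentration fails in our setting.

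The second shows that Bayesian classification with this likelihood can be inconsistent. This was discovered by Grünwald and Langford [9], and the worst-case error of related rules is studied by Zhu, Ohannessian and Srebro [24]. Their negative results use priors constructed for the purpose.

The third concerns networks that interpolate their data. Buzaglo *et al.* [5] show that a random interpolating network generalises when a narrow network supplies the labels. The work closest to ours is that of Harel *et al.* [12], who allow label noise for threshold networks with binary weights. They prove that a random interpolator overfits in a *tempered* way, with an error bound that is nontrivial but not optimal. Their proof, like ours, stores the noise at a cost equal to its entropy.

Overfitting is called *benign* when the error does approach the optimum. Benign overfitting of ReLU networks has been proved when the input dimension grows [14]. In fixed dimension it fails for the natural kernel interpolators [21, 11], and has been obtained by redesigning the activation function [11].

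In this paper we show that the ordinary Bayesian vote of a deep ReLU network overfits benignly in every fixed dimension, for the widths and inputs described in the abstract. The Gaussian prior turns out to contain benign priors with an input-dependent $\rho$, at a cost of only $e^{-o(n)}$. The data select $\rho$, and (1) becomes the exact limiting margin.

We also show that the condition $W^2\log W\gg n$ marks a real transition. This gives a rigorous instance of double descent [3] for an exact posterior vote, although Bayesian averaging has been observed to suppress double descent in experiments [23].

## 2 Bayesian Learning with Deep Networks

The examples $(x_i,y_i)$ are independent copies of $(x,y)\in[0,1]^d\times\{-1,1\}$, with $d$ fixed. Write $r(x)=\mathbb E[y\mid x]$. The optimal classifier is $\operatorname{sign}r$, and its error is $\mathrm{err}^*=\frac12\mathbb E(1-|r|)$. We set $\operatorname{sign}0=1$.

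The network has $L\ge13$ fully connected hidden layers of $W$ ReLU units each, and one linear output. The depth is fixed, while $W=W_n$ depends on $n$. A hypothesis $f$ is the sign of the output. Under the prior $P$ all parameters are independent. The weights are $N(0,2/\text{fan-in})$ and the biases are $N(0,1)$.

Fix $\sigma\in(0,\infty]$ and put $\gamma=\tanh(\sigma/2)$. The likelihood
$$\prod_{i=1}^n\frac{1+\gamma y_if(x_i)}2$$
is proportional to $e^{-\sigma\cdot\text{errors}}$. Its prior expectation is the *evidence* $Z_n$. With $Q_n$ denoting the posterior, the vote is
$$F_n(x)=\int f(x)\,dQ_n(f).$$
The Bayes classifier is $\operatorname{sign}F_n$, and the margin of example $i$ is $y_iF_n(x_i)$. For $\sigma=\infty$ the posterior is the prior conditioned on making no training errors, and we put $F_n=0$ if $Z_n=0$. A classifier is *consistent* if its expected error tends to $\mathrm{err}^*$.

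**Assumption 2.1 (The Large Network)** *$W^2\log W/n\to\infty$ and $W/n\to0$.*

The number of weights may therefore be almost as large as $n^2$.

**Assumption 2.2 (The Continuous Input)** *There is an affine map $t:[0,1]^d\to[0,1]$ such that $t(x)$ has a density. If $\sigma=\infty$, this density is bounded.*

The input itself need not have a density, and nothing is assumed about $r$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $W$ and may change from line to line. Logarithms are natural.

## 3 Large Networks as Benign Priors

The limit of the vote will be
$$F^*(x)=\max\{-1,\min\{1,r(x)/\gamma\}\}.$$

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $x$ be a fresh input.*

*(a) If $\sigma<\infty$, then $\mathbb E\,(F_n(x)-F^*(x))^2\to0$.*

*(b) If $\sigma=\infty$, then $F^*=r$, $\Pr(Z_n>0)\to1$, and*
$$\frac1n\sum_{k=0}^{n-1}\mathbb E\,(F_k(x)-r(x))^2\to0,$$
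*where $F_k$ is computed from the first $k$ examples with the network of width $W_n$.*

The consequences for errors and margins are drawn in Section 3.4.

We use two standard results. First, ReLU networks with one hidden layer are uniformly dense in the continuous functions on the cube [17]. Second, McDiarmid's inequality [18] states that if $X$ is a function of $m$ independent variables, each of which can change it by at most $b$, then $\Pr(X\le\mathbb EX-z)\le\exp(-2z^2/(mb^2))$.

### 3.1 A Network within the Network

We first bound the prior probability of imitating a given smaller network. Switching off the surplus units is an idea also used in [5]. For our purpose it is essential that one block of weights can be left free at constant cost per weight.

**Definition 3.2** *A* template *is a ReLU network with $L$ hidden layers of at most $W$ units each. It may have one* free block $\Theta\in[-1,1]^{A\times B}$, *consisting of the weights from $A$ units of layer 2 to $B$ units of layer 3. All other weights leaving those $A$ units are zero. The parameters outside the free block are fixed and have modulus at most $n^3$. Their number, zeros included, is denoted by $J$.*

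**Lemma 3.3** *Let $W\le n$, let $E$ be a set of sign patterns on finitely many points $x_i$ of the cube, and let $\mathcal T\subseteq[-1,1]^{A\times B}$ be measurable. Suppose that, for every $\Theta\in\mathcal T$, the template has activations at most $n^3$ and output of modulus at least $1/n$ at each $x_i$, and its sign pattern lies in $E$. Then for large $n$*
$$P\big((f(x_i))_i\in E\big)\ge e^{-C(W+AB+J\log n)}\operatorname{vol}(\mathcal T),$$
*where $C$ depends only on $d$ and $L$. Without a free block the same holds with $AB=0$ and $\operatorname{vol}(\mathcal T)=1$.*

**Proof:** Allow each fixed parameter to move by $n^{-K}$. The depth is fixed, and the widths and parameters are polynomially bounded. We can therefore choose $K=K(d,L)\ge2$ so that neither the output nor any activation moves by more than $1/(2n)$. The sign pattern is then unchanged.

Next we rescale, using the positive homogeneity of the ReLU. Multiply every unit of layer $l$ by $n^{-5l}$, counting the output as layer $L+1$. The exception is the $A$ units feeding the free block, which we multiply by $n^{-15}\sqrt{W/2}$. Signs are preserved, and all activations at the $x_i$ are now at most $1/n$.

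Each fixed parameter now ranges over an interval of length at least $n^{-C}$ inside $[-1/n,1/n]$, where its prior density is bounded below. The free weights have become $\Theta\sqrt{2/W}$, so under the prior $\Theta$ is a standard Gaussian matrix. Assign the template to a fixed set of units of the network. These units satisfy all the constraints with probability at least
$$n^{-CJ}(2\pi e)^{-AB/2}\operatorname{vol}(\mathcal T).$$

For every other unit, require that its incoming weight vector has norm at most 2 and that its bias is at most $-2\sqrt d$. Each of these events has probability at least $c$. They are independent of one another and of the earlier constraints. By induction over the layers, the vector entering each layer at $x_i$ has norm at most $\sqrt d$, and all these units output zero. Their outgoing weights therefore have no effect. ■

### 3.2 From the Gaussian Prior to a Benign Prior

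Let $h:[0,1]^d\to[0,1]$ be computed by a fixed ReLU network with one hidden layer. Given points $x_i$, let $\nu_h$ be the law of independent signs $v_i$ with $\nu_h(v_i=1)=h(x_i)$. The priors of [6] are product laws of this kind, with the same odds $\rho$ of an error at every point.

We will build a template that imitates $\nu_h$ by using its free weights as random seeds. The argument is one of random coding, and the composition of sawtooth functions is borrowed from [22].

Take integers $A,B$ with
$$A\le B\le\min\{\sqrt n,\,W/3\},\qquad M:=AB\ge n/\log^2n.\tag{2}$$
Divide $[0,1]$ into $M$ equal intervals, and group the points into *blocks* according to the interval containing $t(x_i)$.

**Definition 3.4** *The points are* regular *if every block has at most $\log^2n$ of them, and the numbers $t(x_i)$ are at distance at least $n^{-2.1}$ from each other and from the multiples of $1/M$.*

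**Proposition 3.5** *Let $W\le n$, let (2) hold, and let the points be regular. For each block $j$, let $E_j$ be a set of sign patterns on its points with $\nu_h(E_j)\ge n^{-0.1}$. Then for large $n$*
$$P\big(\text{the pattern of }f\text{ on block }j\text{ lies in }E_j\text{ for all }j\big)\ge e^{-C\left(W+M+(A^2+n^{0.95})\log n\right)}\prod_j\nu_h(E_j).$$
*The constant depends only on $d,L,h,t$.*

**Proof:** We describe the template, and then choose a table of constants that it contains. Note that the difference of two ReLUs,
$$(N(z-z_0)+1)_+-(N(z-z_0))_+,$$
equals $\mathbf 1[z\ge z_0]$ whenever $|z-z_0|\ge1/N$. We call this a step of slope $N$. The identities below are asserted only at the given points.

*Layer 1* contains $t$, the hidden units of $h$, and steps of slope $n^{2.1}$ at the multiples of $1/A$. The indicators $I_a=\mathbf 1[\lfloor At\rfloor=a]$, for $0\le a<A$, and the local coordinate $u=At-\lfloor At\rfloor$ are affine functions of this layer.

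*Layer 2* contains $u$, $h$, and the $A$ units
$$\phi_a=(u-1+2I_a)_+=(1+u)I_a.$$
One unit in each of layers 3 to 13 carries $h$ forward.

*Layer 3* contains the $B$ units
$$z_b=\Big(\sum_a\Theta_{ab}\phi_a+n^{1.2}(Bu-b)\Big)_+,\qquad 0\le b<B,$$
where $\Theta$ is the free block. The first term has modulus at most 2. By regularity, the second has modulus at least $n^{1.2}Mn^{-2.1}>2$. Hence $z_b$ is active exactly when $b\le\lfloor Bu\rfloor$.

The blocks are indexed by the pairs $(a,b)=(\lfloor At\rfloor,\lfloor Bu\rfloor)$. On block $(a,b)$ the sum $G=\sum_{b'}z_{b'}$ has the form
$$G=S_{ab}(1+u)+(\text{a term independent of }\Theta),\qquad S_{ab}=\sum_{b'\le b}\Theta_{ab'}.\tag{3}$$
The linear map $\Theta\mapsto S$ has determinant one. We restrict to $S\in[0,1]^M$, which implies $\Theta\in[-1,1]^M$ and $0\le G\le2n^{2.2}$.

*Layers 4 to 12* fold $G$. Let $\tau(z)$ be the distance from $z$ to the nearest even integer, and let $m=\lceil n^{0.45}\rceil$. On $[0,1]$ the function $\tau(mz)$ is a linear combination of $m$ ReLUs. Also $\tau(m\tau(z))=\tau(mz)$ for every real $z$. Nine such layers, applied to $n^{1.7}G/m^9\in[0,1]$, therefore produce
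$$V=\tau(n^{1.7}G).$$

*Layer 13* contains steps of slope $n$ in $V$ at the multiples of $1/m$. Given a table $s_0,\dots,s_{m-1}\in[0,1]$, these yield the output
$$g=h-s_{\lfloor mV\rfloor}$$
whenever $V$ is at distance at least $1/n$ from those multiples. Any further layers carry $g+1$ in a single unit.

By (2) we have $B\ge\sqrt n/\log n$, so for large $n$ every layer has at most $3B\le W$ units. All parameters and activations are at most $n^3$. Counting the connections between consecutive layers outside the free block gives
$$J\le C(A^2+Bm+m^2)\le C(A^2+n^{0.95}).$$

We now choose the table. Fix a block $j$, and let its seed $S_j$ be uniform on $[0,1]$. By (3), the points of the block have
$$V_i=\tau(\alpha_iS_j+\beta_i),\qquad\alpha_i=n^{1.7}(1+u_i),$$
where $\beta_i$ does not depend on $\Theta$. Since $A\ge\sqrt n/\log^2n$, distinct points of the block satisfy
$$|\alpha_i-\alpha_{i'}|\ge n^{1.7}An^{-2.1}\ge1.$$

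If $|\alpha|\ge1$, then $\alpha S_j+\beta$ modulo 2 has density at most $3/2$. Thus each $V_i$ has density at most 3. Moreover, $|V_i-V_{i'}|\le1/m$ forces one of the two numbers $(\alpha_i\pm\alpha_{i'})S_j+\beta_i\pm\beta_{i'}$ to lie within $1/m$ of an even integer. This has probability at most $6/m$.

Call the seed *good* if the points of the block read distinct table entries and every $V_i$ is at distance at least $1/n$ from the multiples of $1/m$. The seed fails to be good with probability at most
$$C\log^4n/m+Cm\log^2n/n=o(1).$$
Let $X_j(s)$ be the probability, over the seed, of the following event: the seed is good, $|g|\ge1/n$ on the block, and the signs of $g$ on the block lie in $E_j$.

Draw the table entries independently and uniformly from $[0,1]$. For any good seed, the signs of $g$ on the block then have exactly the law $\nu_h$. Hence
$$\mathbb E_sX_j\ge(1-o(1))\big(\nu_h(E_j)-2\log^2n/n\big)\ge\tfrac34\nu_h(E_j).$$
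Changing one entry changes $X_j$ by at most the probability that this entry is read, which is at most $3\log^2n/m$. McDiarmid's inequality gives
$$\Pr_s\big(X_j<\tfrac12\nu_h(E_j)\big)\le\exp(-cn^{0.25}/\log^4n).$$
There are at most $n$ blocks, so some table satisfies $X_j\ge\frac12\nu_h(E_j)$ for all $j$.

Fix this table, and let $\mathcal T$ be the set of $\Theta$ for which the event occurs in every block. Each block has its own seed, so
$$\operatorname{vol}(\mathcal T)=\prod_jX_j\ge2^{-M}\prod_j\nu_h(E_j).$$
Lemma 3.3 completes the proof. ■

We can now state in what sense a real network satisfies the hypothesis of [6].

**Theorem 3.6** *Let Assumptions 2.1 and 2.2 hold, and let $0<h<1$ on the cube. Fix $D>0$, and let $I$ be the set of indices $i\le n$ for which the density of $t(x)$ at $t(x_i)$ is at most $D$. There is a sequence $\epsilon_n\to0$ such that, with probability tending to one,*
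$$P\big(f(x_i)=v_i\text{ for all }i\in I\big)\ge e^{-\epsilon_nn}\,\nu_h(v)\qquad\text{for every }v\in\{-1,1\}^I.$$

**Proof:** By Assumption 2.1 we can choose $\omega\to\infty$ so slowly that
$$A=\big\lfloor\omega^{-1}\sqrt{n/\log n}\big\rfloor,\qquad B=\big\lfloor\omega^2\sqrt{n/\log n}\big\rfloor$$
satisfy (2). Then $M\sim\omega n/\log n$, and each of $W$, $M$ and $A^2\log n$ is $o(n)$.

The points indexed by $I$ violate the spacing condition with probability $O(n^{-0.1})$. The number of them in a given block is binomial with mean $O(\log n/\omega)$. For fixed $\epsilon>0$, it exceeds $\epsilon\log n$ with probability at most $(C/(\epsilon\omega))^{\epsilon\log n}$, which is eventually below $n^{-2}$. So with probability tending to one the points are regular, and no block has more than $\epsilon\log n$ of them.

By compactness, $\delta\le h\le1-\delta$ for some $\delta>0$. Taking $\epsilon=1/(10\log(1/\delta))$ gives every single pattern on a block $\nu_h$-probability at least $n^{-0.1}$. Apply Proposition 3.5 with each $E_j$ consisting of the restriction of $v$ to block $j$. ■

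It follows that the evidence is almost as large as
$$Z_n^*=\prod_{i=1}^n\frac{1+\gamma y_iF^*(x_i)}2.$$

**Corollary 3.7** *Under Assumptions 2.1 and 2.2, $\Pr(Z_n\ge e^{-\epsilon n}Z_n^*)\to1$ for every $\epsilon>0$.*

**Proof:** For $0<\delta<1$ we have $1+\gamma y(1-\delta)F^*\ge(1-\delta)(1+\gamma yF^*)$. Approximate $(1-\delta)F^*$ in mean by a continuous function with values in $[-1+\delta,1-\delta]$, and approximate that uniformly by a network. For small $\delta$ this gives an $h$ with $0<h<1$ and
$$\mathbb E\log\big(1+\gamma y(2h(x)-1)\big)\ge\mathbb E\log\big(1+\gamma yF^*(x)\big)-\epsilon/3.$$
Both logarithms are integrable, including when $\gamma=1$.

If the density is bounded, choose $D$ so that $I$ contains every index. Summing the likelihood over the patterns in Theorem 3.6 gives
$$Z_n\ge e^{-\epsilon_nn}\prod_{i=1}^n\frac{1+\gamma y_i(2h(x_i)-1)}2,$$
and the law of large numbers finishes the proof.

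Otherwise $\sigma<\infty$, and the same inequality holds with an extra factor $e^{-\sigma(n-|I|)}$. It suffices to choose $D$ so that $\sigma\Pr(1\notin I)\le\epsilon/3$. ■

### 3.3 From the Evidence to the Vote

A classical argument of Barron [1] turns a lower bound on the evidence into good predictions on average over sample sizes. For finite $\sigma$ we need the conclusion at one given sample size. We obtain it by combining a change of measure with the leave-one-out identity of Bayesian cross-validation [8].

**Lemma 3.8** *Let $\sigma<\infty$, let the prior and the distribution be arbitrary, and put $R_n=\mathbb E\log(Z_n^*/Z_n)$. Then $R_n\ge0$, and for $0<\theta\le e^{-\sigma}$,*
$$\gamma^2\,\mathbb E\,(F_{n-1}(x)-F^*(x))^2\le\frac{R_n}{\theta n}+\theta e^\sigma.$$
*Here $F_{n-1}$ and $Z_n$ use the same prior.*

**Proof:** For $a,b\in[-1,1]$, a direct calculation gives
$$\mathbb E\Big[\frac{1+\gamma ya}{1+\gamma yb}\,\Big|\,x\Big]=1+\frac{\gamma(a-b)(r-\gamma b)}{1-\gamma^2b^2}.\tag{4}$$
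The definition of $F^*$ gives
$$(a-F^*)(r-\gamma F^*)\le0.\tag{5}$$

For a hypothesis $f$, put
$$w_i=\frac{1+\gamma y_if(x_i)}{1+\gamma y_iF^*(x_i)}\in[e^{-\sigma},e^\sigma],\qquad T_i=\frac1{w_i}-1.$$
For fixed $f$, (4) and (5) show that $\mathbb Ew_i\le1$. Also $|\theta T_i|\le1$ and $w_iT_i^2\le e^\sigma$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E[w_ie^{\theta T_i}]\le\mathbb Ew_i+\theta(1-\mathbb Ew_i)+\theta^2e^\sigma\le1+\theta^2e^\sigma.$$
Multiplying over $i$ and integrating over the prior gives
$$\mathbb E\Big[\frac{Z_n}{Z_n^*}\int e^{\theta\sum_iT_i}\,dQ_n\Big]\le\exp(n\theta^2e^\sigma).$$
By Jensen's inequality,
$$\theta\sum_i\mathbb E\int T_i\,dQ_n\le R_n+n\theta^2e^\sigma.\tag{6}$$
The same argument with $\theta=0$ gives $R_n\ge0$.

Let $F^{(i)}$ be the vote computed without example $i$. Bayes' rule gives
$$\int\frac{dQ_n}{w_i}=\frac{1+\gamma y_iF^*(x_i)}{1+\gamma y_iF^{(i)}(x_i)}.$$
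The function $F^{(i)}$ is independent of $(x_i,y_i)$ and is distributed as $F_{n-1}$. Hence, by (4) and (5),
$$\mathbb E\int T_i\,dQ_n=\mathbb E\,\frac{\gamma(F^*-F_{n-1})(r-\gamma F_{n-1})}{1-\gamma^2F_{n-1}^2}\ge\gamma^2\,\mathbb E(F^*-F_{n-1})^2.$$
Substituting in (6) proves the lemma. ■

**Proof of Theorem 3.1:** (a) We always have $\log(Z_n^*/Z_n)\le\sigma n$, so Corollary 3.7 implies $R_n=o(n)$. This remains true when the network of width $W_n$ is given $n+1$ examples, since Assumption 2.1 is unaffected by the shift. Apply Lemma 3.8 at sample size $n+1$, let $n\to\infty$, and then let $\theta\to0$.

(b) Corollary 3.7 gives $\Pr(Z_n>0)\to1$. Put
$$\xi_k=\frac{1+y_{k+1}F_k(x_{k+1})}{1+y_{k+1}r(x_{k+1})},\qquad \delta_k=\mathbb E_x(F_k(x)-r(x))^2.$$
The Hellinger affinity of two laws on $\{-1,1\}$ with means $a$ and $b$ is at most $1-(a-b)^2/8$. Given the first $k$ examples, $\sqrt{\xi_k}$ therefore has expectation at most $e^{-\delta_k/8}$. Consequently
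$$\mathbb E\prod_{k<n}\sqrt{\xi_k}\,e^{\delta_k/8}\le1.$$
When $Z_n>0$ we have $\prod_{k<n}\xi_k=Z_n/Z_n^*$. By Markov's inequality and Corollary 3.7, for every $\epsilon>0$,
$$\sum_{k<n}\delta_k\le4\epsilon n+8\log n$$
with probability tending to one. Since $\delta_k\le4$, the claim follows. ■

### 3.4 Errors and Margins

**Corollary 3.9** *Let Assumptions 2.1 and 2.2 hold, with $\sigma<\infty$.*

*(a) The Bayes classifier is consistent. A committee of $N$ independent posterior samples has expected error at most $\mathrm{err}^*+N^{-1/2}+o(1)$.*

*(b) The expected error of a single posterior sample tends to*
$$\mathrm{err}^*+\tfrac12\,\mathbb E\big[\,|r|\,(1-|r|/\gamma)_+\big].$$

*(c) The training margins satisfy*
$$\frac1n\sum_{i=1}^n\mathbb E\left|\,y_iF_n(x_i)-\Big(1-\frac{2\rho_ie^{-\sigma}}{1+\rho_ie^{-\sigma}}\Big)\right|\to0,\qquad\rho_i=\frac{1-y_iF^*(x_i)}{1+y_iF^*(x_i)},$$
*where the bracket is read as $-1$ if $\rho_i=\infty$.*

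*For $\sigma=\infty$, parts (a) and (b) hold on average over the sample sizes $k<n$, with the width held at $W_n$, and at all but $o(n)$ of these sizes.*

**Proof:** The function $F^*$ has the sign of $r$, and $|F^*|\ge|r|$. For any function $F$, the error of $\operatorname{sign}F$ therefore exceeds $\mathrm{err}^*$ by at most $\mathbb E|F-F^*|$. The average of $N$ posterior samples differs from $F_n$ by at most $N^{-1/2}$ in mean. This proves (a).

A single sample has expected error $\frac12\mathbb E(1-rF_n)$, which tends to $\frac12\mathbb E(1-rF^*)$. This is (b). The statements for $\sigma=\infty$ follow in the same way from Theorem 3.1(b) and Markov's inequality.

For (c), Bayes' rule gives
$$y_iF_n(x_i)=\frac{\gamma+y_iF^{(i)}(x_i)}{1+\gamma y_iF^{(i)}(x_i)}.\tag{7}$$
The right side is Lipschitz in $F^{(i)}(x_i)$, and $\mathbb E|F^{(i)}(x_i)-F^*(x_i)|\to0$ by Lemma 3.8. Replacing $F^{(i)}$ by $F^*$ in (7) gives the stated expression. ■

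Part (c) recovers (1) and identifies $\rho$. For purely random labels $\rho_i=1$, and the margins tend to $\gamma$. This is the value found in [6] for the uninformative prior.

Parts (a) and (b) show what the vote contributes. Where $0<|r|<\gamma$, the labels are noisier than the likelihood allows, and each network supplies the missing noise itself. For $\sigma=\infty$ a single network has the limiting error $\frac12\mathbb E(1-r^2)$ of the nearest neighbour rule. The vote averages this noise away.

The generalisation bound in [6] uses an effective dimension proportional to $\|a\|^2=\int a^2\,dP$, where $a=dQ_n/dP$. Although the predicted margins are correct, this quantity cannot account for Corollary 3.9.

**Corollary 3.10** *Under Assumptions 2.1 and 2.2, if $\sigma<\infty$ and $\Pr(|r(x)|<\gamma)>0$, then $\mathbb E\log\|a\|^2\ge cn$ for large $n$.*

**Proof:** We have $a=(Z_n^*/Z_n)\prod_iw_i$, so Jensen's inequality gives
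$$\mathbb E\log\|a\|^2\ge\mathbb E\int\log a\,dQ_n=R_n+\sum_i\mathbb E\int\log w_i\,dQ_n.$$
Here $R_n\ge0$. By Corollary 3.9(c), each summand tends to the expected relative entropy of the law on $\{-1,1\}$ with mean $(F^*+\gamma y)/(1+\gamma yF^*)$ from the law with mean $F^*$. That relative entropy is positive wherever $|F^*|<1$. ■

## 4 The Effect of Network Size

We now examine widths below those of Assumption 2.1. Throughout this section $\sigma<\infty$. We quote two results.

**Theorem 4.1** [2] *ReLU networks with $p$ parameters and $L$ layers have VC dimension $O(pL\log p)$. For our architecture this is at most $CW^2\log W$.*

**Theorem 4.2** (Vapnik and Chervonenkis; see [4, Theorem 5.1]) *Let a class of sets have VC dimension at most $v\le n$, and put $\Delta=(v\log(2en/v)+\log(8/\delta))/n$. With probability at least $1-\delta$, every set $U$ in the class has empirical frequency within $C(\sqrt{\Pr(U)\Delta}+\Delta)$ of $\Pr(U)$.*

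We apply Theorem 4.2 with $\delta=1/n$ to the sets on which $f(x)$ and $y$ take prescribed values.

### 4.1 Small Networks

Small networks are consistent for the classical reason of uniform convergence, as in [7].

**Proposition 4.3** *Let $W\to\infty$ and $W^2\log W/n\to0$. For every distribution on $[0,1]^d\times\{-1,1\}$,*
$$\mathbb E\big[\,|r|\,|F_n-\operatorname{sign}r|\,\big]\to0.$$
*In particular, both the Bayes classifier and a single posterior sample are consistent.*

**Proof:** Fix $\epsilon>0$. Choose a network $g_0$ with one hidden layer such that $\Pr(yg_0(x)\le\frac12)\le\mathrm{err}^*+\epsilon$. Extend it to a template of depth $L$ by carrying $g_0$ plus a constant through one unit per layer.

Apply Lemma 3.3 to the examples with $y_ig_0(x_i)>\frac12$. With probability tending to one, the hypotheses with training error at most $\mathrm{err}^*+2\epsilon$ have prior mass at least $e^{-o(n)}$. The posterior mass of those with training error above $\mathrm{err}^*+3\epsilon$ is then at most $e^{-\sigma\epsilon n+o(n)}$.

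By Theorems 4.1 and 4.2, training errors converge uniformly to true errors. So the expected excess error of a posterior sample, which equals $\frac12\mathbb E[\,|r|\,|F_n-\operatorname{sign}r|\,]$, tends to zero. The excess error of the Bayes classifier is at most twice this. ■

### 4.2 Networks of Critical Size

Between the two regimes, a network can be large enough to fit some of the noise while its posterior samples remain too similar for the vote to remove it.

**Theorem 4.4** *For every finite $\sigma>0$ there are $c,\kappa_0>0$ such that the following holds for $0<\kappa<\kappa_0$. Let $x$ be uniform on the cube, let $r\equiv\kappa$, and let $W^2\log W/n\to\kappa$. Then*
$$\liminf_{n\to\infty}\Pr(F_n(x)<0)\ge\frac c{\log(1/\kappa)}.$$
*The excess error of the Bayes classifier is $\kappa\Pr(F_n(x)<0)$, so it is inconsistent.*

**Proof:** The constants in this proof do not depend on $\kappa$. Write $\operatorname{cor}(f)=\frac1n\sum_iy_if(x_i)$.

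We first show that the posterior fits the noise. In Proposition 3.5, let $t$ be the first coordinate, $h\equiv\frac12$ and $A=B=\lfloor W/3\rfloor$. Then $M\sim\frac29\kappa n/\log n$. For small $\kappa$, with probability tending to one, the sample is regular and each block has between $n/(2M)$ and $2n/M$ points.

For a block $j$ with $k_j$ points, let $E_j$ consist of the patterns $v$ with
$$\sum_{i\in\text{block }j}y_iv_i\ge c\sqrt{k_j\log n}.$$
Since $k_j\ge\log n$, the standard lower bound on binomial tails gives $\nu_h(E_j)\ge n^{-0.1}$ when $c$ is small. Summing over the blocks and applying the proposition, we obtain
$$P\big(\operatorname{cor}(f)\ge c\sqrt\kappa\big)\ge e^{-C\kappa n}.$$
The posterior density is proportional to $e^{\sigma n\operatorname{cor}(f)/2}$, and its relative entropy from the prior is nonnegative. Hence, for small $\kappa$,
$$\int\operatorname{cor}\,dQ_n\ge\frac2{\sigma n}\log\int e^{\sigma n\operatorname{cor}/2}\,dP\ge c\sqrt\kappa-\frac{C\kappa}\sigma\ge\frac c2\sqrt\kappa.\tag{8}$$

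Next we show that this forces the individual networks to err. Let $q(f)=\Pr_x(f(x)=-1)$ and $\Delta=\kappa\log(1/\kappa)$. We have
$$\operatorname{cor}(f)=\frac1n\sum_iy_i-\frac2n\sum_iy_i\mathbf 1[f(x_i)=-1],$$
and the terms of the second sum have nonnegative mean. By Theorems 4.1 and 4.2, with probability tending to one every $f$ satisfies
$$\operatorname{cor}(f)\le C\big(\sqrt{q(f)\Delta}+\Delta\big).\tag{9}$$
Integrate (9) over the posterior, use Jensen's inequality, and compare with (8). For small $\kappa$ this gives
$$\liminf_n\mathbb E\,\frac{1-F_n(x)}2=\liminf_n\mathbb E\int q\,dQ_n\ge\frac c{\log(1/\kappa)}.\tag{10}$$

Finally we show that the networks err in the same places. Add a fresh example $(x,y)$, keeping the width fixed. By (7), its margin in the enlarged sample is
$$yF_n(x)+\frac{\gamma(1-F_n(x)^2)}{1+\gamma yF_n(x)}.$$
The expectation of this margin is at least $-\kappa+\frac\gamma2\mathbb E(1-F_n^2)$. By exchangeability it also equals the expected posterior mean of $\operatorname{cor}$ on $n+1$ examples. By (9) for that sample, this is at most $C\sqrt\Delta+o(1)$. Therefore
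$$\limsup_n\mathbb E(1-F_n^2)\le C\sqrt\Delta/\gamma.\tag{11}$$

Every $F\in[-1,1]$ satisfies
$$\mathbf 1[F<0]\ge\frac{1-F}2-\frac{1-F^2}2.$$
Since $\sqrt\Delta=o(1/\log(1/\kappa))$ as $\kappa\to0$, the theorem follows from (10) and (11). ■

The distribution in Theorem 4.4 satisfies Assumption 2.2. On this one problem, with the likelihood held fixed and $\kappa<\gamma$, we obtain the following picture.

| Width | Limit of the vote | Single sample | Bayes classifier |
|---|---|---|---|
| $W\to\infty$, $W^2\log W\ll n$ | $\operatorname{sign}r$ | consistent | consistent |
| $W^2\log W\sim\kappa n$ | not determined | inconsistent | inconsistent |
| $W^2\log W\gg n$, $W\ll n$ | $r/\gamma$ | inconsistent | consistent |

## 5 Conclusions

For ReLU networks of fixed depth at least 13, with $W^2\log W\gg n$ and $W\ll n$, the Bayesian vote resists overfitting for every target and every pattern of label noise, provided the inputs are bounded and have a density along one direction. The idealised prior of [6] describes these networks well enough to give their limiting margins exactly.

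The reason is not that the posterior has low capacity. The network has enough capacity to reproduce the noise that the likelihood omits, and the vote then removes it. A network of critical size can fit part of the noise without gaining this protection.

Several questions remain. Our results concern the exact posterior, and say nothing about rates or about the cost of sampling from it. We have not tried to minimise the depth. For $\sigma=\infty$ we need a bounded density, and we prove convergence only at most sample sizes. Theorem 4.4 covers only small $\kappa$. Finally, switching off the surplus units costs order $W$ in the exponent, so the argument does not reach widths of order $n$ or the Gaussian process limit [19, 15, 13].
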